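\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Characterizations of normality via convex sublevel sets of likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobovic and Kella proved that the Gaussian densities are the only positive densities $f$ on $\R^n$ for which all the ratios $x\mapsto f(x+y)/f(x)$ are convex. We show that for $n\ge2$ quasi-convexity suffices, and that two sublevel sets are already enough: if $\{x:f(x+y)\le cf(x)\}$ is convex for every $y$ when $c=2$ and when $c=3$, then $f$ is Gaussian. Neither positivity nor continuity is assumed. We find all sets of thresholds $c$, and all symmetric sets of shifts $y$, which characterize normality. In particular, for positive $f$ and $n\ge2$, quasi-convexity for $n+2$ generic pairs of shifts $\pm y$ suffices, while $n+1$ pairs never do.
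\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 62H05, 62E10, 39B22.

\section{Introduction}
Several classical theorems single out the normal law by a statistical property of its location family. Examples concern exponential family structure \cite{f62}, sufficiency \cite{e83,km70} and the maximum likelihood estimator \cite{dls14,mo93}; see also the monograph \cite{klr73} and, for monotone likelihood ratios, \cite{bp63}. Our starting point is Theorem~1 of Jacobovic and Kella \cite{jk22}, by which a positive density $f$ on $\R^n$ must be Gaussian when $f(x+y)/f(x)$ is a convex function of $x$ for each $y$. They also gave two counterexamples to possible extensions. The Laplace density has quasi-convex ratios, and the density proportional to $e^{-x^4}$ has convex ratios for all large $|y|$. Both examples live on the real line. We show that neither has a counterpart in any higher dimension. We know of no earlier result of this kind.

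The question in \cite{jk22} arose from a proof, given in \cite{j21}, that a test of Moran \cite{m73} is inadmissible. From the point of view of testing, the basic objects are the sets
\[
K_c(y)=\{x\in\R^n: f(x+y)\le cf(x)\},\qquad c>0,\ y\in\R^n,
\]
which are the acceptance regions of the Neyman--Pearson tests of $f$ against its translates. Quasi-convexity of the ratios means that all these regions are convex. For $n\ge2$ we describe the densities whose regions are convex at just one threshold $c>1$. They are Gaussian up to a factor which is periodic in the squared Mahalanobis distance (Theorem~\ref{t1}). Consequently a set of thresholds characterizes normality exactly when it contains a number larger than $1$ and does not consist of integer powers of a single number (Theorem~\ref{t2}).

One may instead keep all thresholds and use fewer shifts. Theorem~\ref{t3} determines, in every dimension, the symmetric sets of shifts for which quasi-convexity, or convexity, of the ratios implies normality. For $n\ge2$ the smallest such sets have $2(n+2)$ elements. The theorem contains the characterization of \cite{jk22}. It also shows that convexity for $y$ near the origin is enough, which was obtained in Remark~2 of \cite{jk22} only for differentiable $f$.

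The device of playing the shifts $y$ and $-y$ against each other comes from \cite{jk22}. The argument there continues by integrating and differentiating in $y$. Since sums of quasi-convex functions need not be quasi-convex, we take another route. We compare the restrictions of $\log f$ to parallel lines, deduce that its third differences are bounded, and apply the stability theory of Hyers \cite{h41,h61}.

\section{Main results}
A density is a Borel function $f:\R^n\to[0,\infty)$ with integral $1$. We say that $f$ satisfies $({\rm P}_c)$ if $K_c(y)$ is convex for every $y\in\R^n$. This property is preserved by invertible affine changes of variable. For positive $f$ we put
\[
u=-\log f,\qquad \Delta_yu(x)=u(x+y)-u(x).
\]
The operators $\Delta_y$ commute, and $\Delta_{y+z}u(x)=\Delta_yu(x+z)+\Delta_zu(x)$.

In Lemmas~\ref{l1}--\ref{l4}, $f$ is a density satisfying $({\rm P}_c)$ for one fixed $c=e^a>1$. Write $p\succ q$ if $f(q)>cf(p)$, that is, if $p\notin K_c(q-p)$. For positive $f$ this means $u(p)>u(q)+a$, so $\succ$ is a semiorder in the sense of Luce \cite{l56}.

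\begin{lemma}\label{l1}
The density $f$ is positive, and the following hold.
\begin{description}
\item{\rm(a)} If $\|y\|$ is large enough, then $q+y\succ q$ for some $q$.
\item{\rm(b)} If $p\succ q$ and $p\succ q'$, then $p$ is not on the segment joining $q$ and $q'$.
\item{\rm(c)} There are unit vectors $\nu(y)$, $y\ne0$, with $\nu(y)^Ty>0$ and $\nu(ty)={\rm sgn}(t)\nu(y)$ for $t\neq0$, such that
\[
p\succ q,\quad \nu(p-q)^Tz>0\quad\Longrightarrow\quad p+z\succ q+z .
\]
\end{description}
\end{lemma}

\begin{proof}
Take a ball $B$ with $\int_Bf>c/(1+c)$. If $\|y\|$ exceeds its diameter, then $c\int_{B+y}f<\int_Bf$, which gives (a).

Let $p\succ q$ and $y=p-q$. The point $p$ is outside the convex set $K_c(-y)$, so for some unit vector $\xi$ the half-space $H=\{x:\xi^Tx>\xi^Tp\}$ misses this set. Call any such $\xi$ a normal of the pair $(p,q)$. For $x\in H$ we have $x\succ x-y$, so $\int_{H-y}f>\int_Hf$. Hence $H-y\not\subset H$, that is, $\xi^Ty>0$. In particular,
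\begin{equation}\label{slide}
p+ty\succ q+ty,\qquad t\ge0 .
\end{equation}

Suppose that (b) fails, say $p\succ p-he$ and $p\succ p+ke$ with $h,k>0$ and $\|e\|=1$. On $[-h,k)$ let $T(t)=t+h$ for $t<k-h$ and $T(t)=t-k$ otherwise. This is a bijection of $[-h,k)$ which preserves Lebesgue measure. By (\ref{slide}), $f(p+T(t)e)<f(p+te)$ for every $t$ in this interval. Applying $\arctan$ and integrating gives a contradiction.

Fix a unit vector $e$. Let $\xi$ be a normal of a pair $p\succ p-he$ and $\xi'$ a normal of a pair $p'\succ p'+ke$, where $h,k>0$. By (b) the corresponding open half-spaces are disjoint, so $\xi'=-\xi$. Pairs of both kinds exist by (a). Hence all normals of all pairs of the first kind equal one vector $\nu(e)$, and those of the second kind equal $-\nu(e)$. This proves (c).

Finally, fix $p$ and $e$. By (a) and (c), $p\pm(t+h)e\succ p\pm te$ for a suitable $h>0$ and all large $t$, and so $f(p\pm te)>0$. If $f(p)=0$, then $p\succ p\pm te$, contrary to (b).
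\end{proof}

The next lemma is the central step. It says that $u$ has nearly the same profile on any two parallel lines.

\begin{lemma}\label{l2}
For each unit vector $e$ there are real numbers $\tau_-\le\tau_+$ with the following properties. Let $x,\tilde x$ be orthogonal to $\nu(e)$, and put $v(t)=u(x+te)$, $\tilde v(t)=u(\tilde x+te)$, $m=\inf v$ and $\tilde m=\inf\tilde v$.
\begin{description}
\item{\rm(a)} The infimum $m$ is finite, and $\{v\le m+a\}$ is an interval with endpoints $\tau_\pm$. The function $v$ is strictly decreasing on $(-\infty,\tau_-)$ and strictly increasing on $(\tau_+,\infty)$, and $v(t)\to\infty$ as $|t|\to\infty$.
\item{\rm(b)} $|(v(t)-m)-(\tilde v(t)-\tilde m)|\le3a$ for every $t$.
\item{\rm(c)} There is a countable set $Z$ such that, for all $l<\tau_-$ and $r>\tau_+$ outside $Z$ with $v(r)>m+2a$, we have $v(l)>v(r)$ if and only if $\tilde v(l)>\tilde v(r)$.
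\end{description}
\end{lemma}

\begin{proof}
Write $s\succ t$ when $v(s)>v(t)+a$. By Lemma~\ref{l1}(c),
\begin{equation}\label{transfer}
v(s)>v(t)+a,\quad d(s-t)>0\quad\Longrightarrow\quad \tilde v(s+d)>\tilde v(t+d)+a .
\end{equation}
This includes the case $\tilde v=v$, and the roles of $v,\tilde v$ may be exchanged.

Let $T_+$ be the set of $r$ such that $r\succ t$ for some $t<r$, and define $T_-$ likewise with $t>r$. By Lemma~\ref{l1} these sets are nonempty and disjoint. By (\ref{transfer}), $T_+$ is a right half-line, $T_-$ is a left half-line, and their endpoints $\tau_+,\tau_-$ do not depend on $x$. Their union is $\{v>m+a\}$.

Let $r\in T_+$ and $r\succ t$. Since $r\notin T_-$, necessarily $t<r$. Suppose that $v(r+d)\le v(r)$ for some $d>0$. By (\ref{transfer}), $r+d\succ t+d$, and hence $r\succ t+d$. Repeating the argument gives $t+kd<r$ for all $k\ge0$, which is absurd. So $v$ is strictly increasing on $T_+$. It tends to infinity because $v(t+k(r-t))>v(t)+ka$ for $k\ge1$, again by (\ref{transfer}). The set $T_-$ is treated in the same way.

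Given $M>0$, choose continuity points $t_+>M$ and $t_-<-M$ of $v$. If $s,t\in[-M,M]$ and $s\succ t$, then (\ref{transfer}) gives $t_\pm+s-t\succ t_\pm$, where the sign is that of $s-t$. This is impossible for small $|s-t|$. Thus for some $\delta>0$,
\begin{equation}\label{osc}
|v(s)-v(t)|\le a\quad\text{whenever } s,t\in[-M,M],\ |s-t|<\delta .
\end{equation}
So $v$ is locally bounded and $m$ is finite, which completes (a).

For $r>\tau_+$ with $v(r)>m+2a$ define
\[
\rho(r)=\sup\{t:r\succ t\}.
\]
The set in braces lies to the left of $r$ and contains $\{v\le m+a\}$, so $\tau_+\le\rho(r)\le r$. By (\ref{transfer}), $\rho(r+d)\ge\rho(r)+d$ for $d>0$, so $\rho$ is injective. Let $Z_0$ consist of $\tau_\pm$ and of the discontinuities of $v$ or $\tilde v$ outside $[\tau_-,\tau_+]$. Then $Z_0$ and $Z=\bigcup_{k\ge0}\rho^{-k}(Z_0)$ are countable.

If $v$ and $\tilde v$ are continuous at $s$ and at $t$, then
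\begin{equation}\label{equiv}
v(s)>v(t)+a\quad\Longleftrightarrow\quad\tilde v(s)>\tilde v(t)+a .
\end{equation}
Indeed, a strict inequality survives a small common shift of $s$ and $t$, which can then be undone by (\ref{transfer}). Now let $r\notin Z$ be in the domain of $\rho$ and put $t=\rho(r)$. Then $t\notin Z$ and $t>\tau_+$, and continuity at $t$ gives $v(r)=v(t)+a$. By (\ref{equiv}), $\tilde v(r)\le\tilde v(t)+a$. For $s>r$ outside $Z_0$ we have $v(s)>v(t)+a$ and hence $\tilde v(s)>\tilde v(t)+a$. Letting $s\downarrow r$ we obtain
\begin{equation}\label{descent}
v(\rho(r))=v(r)-a,\qquad \tilde v(\rho(r))=\tilde v(r)-a .
\end{equation}
Part (c) is now (\ref{equiv}) for the pair $(l,\rho(r))$.

Put $D=(v-m)-(\tilde v-\tilde m)$. Starting from any $r>\tau_+$ outside $Z$, finitely many applications of $\rho$ (possibly none) lead to a point $r'>\tau_+$ with $v(r')\le m+2a$. Since $\tilde v(r')>\tilde m+a$, (\ref{descent}) gives $D(r)=D(r')\le a$. The same argument applies to the left of $\tau_-$, and $D\le a$ on $(\tau_-,\tau_+)$ by (a). Thus $D\le a$ outside a countable set. By (\ref{osc}) for $v$ and $\tilde v$, $D\le3a$ everywhere. Exchanging $v$ and $\tilde v$ proves (b).
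\end{proof}

We shall use the following theorem of Hyers \cite{h41}. If $g:\R^n\to\R$ satisfies $|g(y+z)-g(y)-g(z)|\le\kappa$ for all $y,z$, then $\lim_k2^{-k}g(2^ky)$ exists, is additive in $y$, and differs from $g(y)$ by at most $\kappa$. Recall also that an additive Borel function is linear.

\begin{lemma}\label{l3}
If $n\ge2$, then after an invertible affine change of variable $u(x)-\|x\|^2$ is bounded.
\end{lemma}

\begin{proof}
Every line parallel to $y\ne0$ meets the subspace orthogonal to $\nu(y)$. So Lemma~\ref{l2}(b) gives
\begin{equation}\label{second}
|\Delta_w\Delta_yu|\le6a\quad\text{on }\R^n\quad\text{whenever }\nu(y)^Tw=0 .
\end{equation}
Let $y,z$ be linearly independent. We claim that $\nu(z)\ne\pm\nu(y)$. Otherwise some nonzero $w$ in the span of $y,z$ is orthogonal to both $\nu(y)$ and $\nu(z)$. Writing $tw$ as a multiple of $y$ plus a multiple of $z$, we get $|\Delta_{tw}\Delta_{tw}u|\le12a$ from (\ref{second}). Thus $u(tw)+u(-tw)-2u(0)$ is bounded in $t$, contrary to Lemma~\ref{l2}(a).

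Consequently each $w\in\R^n$ is the sum of a vector orthogonal to $\nu(y)$ and a vector orthogonal to $\nu(z)$, and (\ref{second}) yields $|\Delta_w\Delta_y\Delta_zu|\le24a$. If $y,z$ are nonzero and parallel, then, as $n\ge2$, $z$ is a sum of two vectors neither of which is parallel to $y$. Hence
\[
|\Delta_w\Delta_y\Delta_zu|\le48a\qquad\text{for all }w,y,z .
\]

That such a function is within bounded distance of a quadratic goes back to \cite{h61}; here is the short argument. The symmetric function $\beta(y,z)=\Delta_y\Delta_zu(0)$ satisfies $|\beta(y+w,z)-\beta(y,z)-\beta(w,z)|\le48a$. Therefore $B(y,z)=\lim_k2^{-k}\beta(2^ky,z)$ exists, is linear in $y$, and $|B-\beta|\le48a$. It is also linear in $z$, since the $k$th term is Borel and is additive in $z$ up to $2^{-k}48a$. The bilinear form $B(y,z)-B(z,y)$ is bounded, hence zero. Now $g(x)=u(x)-u(0)-\frac12B(x,x)$ satisfies
\[
g(y+z)-g(y)-g(z)=\beta(y,z)-B(y,z),
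\]
so $g$ is a linear function plus a bounded one. Since $e^{-u}$ is integrable, $B$ is positive definite, and it remains to complete the square.
\end{proof}

\begin{lemma}\label{l4}
Let $n\ge2$ and $|u(x)-\|x\|^2|\le\kappa$ for all $x$. Then there is $R>0$ such that $u(p)>u(q)$ whenever $\|p\|>\|q\|\ge R$.
\end{lemma}

\begin{proof}
For $y\ne0$ let $\ell_y(q)=\|q+y\|^2-\|q\|^2=2y^Tq+\|y\|^2$, so that
\begin{equation}\label{near}
|\Delta_yu-\ell_y|\le2\kappa .
\end{equation}
The set $\{\Delta_yu>a\}$ is therefore nonempty and lies in a half-space with inner normal $y$. By Lemma~\ref{l1}(c) it contains a half-space with inner normal $\nu(y)$. Hence $\nu(y)=y/\|y\|$.

In Lemma~\ref{l2} we now have $|v(t)-\|x\|^2-t^2|\le\kappa$. With $M=\sqrt{2\kappa+2a}$ it follows that $v(t)>m+2a$ for $|t|>M$, and so $|\tau_\pm|\le M$. Fix $R>\max(2M+2,\kappa)$ and let $y=he$ with $\|e\|=1$ and $h\ge R$. The function
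\[
t\mapsto v(t+h/2)-v(t-h/2)
\]
is within $2\kappa$ of $2ht$, so it has the sign of $t$ for $|t|\ge1$. By Lemma~\ref{l2}(a) it is strictly increasing on $[-1,1]$. Thus it is negative to the left of some $t_0\in[-1,1]$ and positive to its right. By Lemma~\ref{l2}(c), $t_0$ is the same for all $x$ orthogonal to $e$. Put $\sigma(y)=2ht_0$. Since $\ell_y(x+(t-h/2)e)=2ht$, we have shown that for $\|y\|\ge R$,
\begin{equation}\label{sign}
{\rm sgn}\,\Delta_yu(q)={\rm sgn}\,(\ell_y(q)-\sigma(y))\quad\text{whenever }\ell_y(q)\ne\sigma(y).
\end{equation}
By (\ref{near}), $|\sigma(y)|\le2\kappa$.

Let $y,z$ be linearly independent with $\|y\|,\|z\|,\|y+z\|\ge R$. For any $\epsilon\ne0$ there is $q$ with $\ell_y(q)=\sigma(y)+\epsilon$ and $\ell_z(q+y)=\sigma(z)+\epsilon$. Then $\Delta_{y+z}u(q)$ has the sign of $\epsilon$, while $\ell_{y+z}(q)=\sigma(y)+\sigma(z)+2\epsilon$. By (\ref{sign}), $\sigma(y+z)=\sigma(y)+\sigma(z)$. Choosing $z$ orthogonal to $y$, we get $\sigma(z+ky)=\sigma(z)+k\sigma(y)$ for all $k\ge1$. As $\sigma$ is bounded, $\sigma(y)=0$.

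So $\|p\|>\|q\|$ implies $u(p)>u(q)$ provided that $\|p-q\|\ge R$. Given any $p,q$ with $\|p\|>\|q\|\ge R$, choose $r$ with $\|q\|<\|r\|<\|p\|$, $r^Tp=0$ and $r^Tq\le0$. It is at distance at least $R$ from both points, and hence $u(p)>u(r)>u(q)$.
\end{proof}

We can now describe the densities with convex acceptance regions.

\begin{theorem}\label{t1}
Let $n\ge2$ and let $C\subset(0,\infty)$ contain a number larger than $1$. Suppose that a density $f$ satisfies $({\rm P}_c)$ for every $c\in C$. Then there are a function $Q(x)=\frac12(x-\mu)^T\Sigma^{-1}(x-\mu)$, with $\mu\in\R^n$ and $\Sigma$ positive definite, and a strictly increasing right-continuous $\psi:\R\to\R$ such that
\begin{equation}\label{period}
\psi(t+\log c)=\psi(t)+\log c,\qquad t\in\R,\ c\in C,
\end{equation}
and
\begin{equation}\label{form}
\psi(Q(x)-)\le-\log f(x)\le\psi(Q(x)),\qquad x\in\R^n .
\end{equation}
In particular, $f=e^{-\psi(Q)}$ outside countably many level surfaces of $Q$. Conversely, for any such $Q$ and $\psi$, the function $e^{-\psi(Q)}$ is proportional to a density which satisfies $({\rm P}_c)$ for every $c\in C$.
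\end{theorem}

\begin{proof}
Fix $a>0$ with $e^a\in C$. By Lemma~\ref{l3} we may work in the setting of Lemma~\ref{l4}, and we take $Q(x)=\|x\|^2$. Fix a unit vector $e$ and put $\phi(t)=u(\sqrt t\,e)$ for $t\ge0$.

Let $b=\log c$ with $c\in C$, and let $y\neq0$. The set $\{\Delta_yu\le b\}=K_c(-y)-y$ is convex, and by (\ref{near}) it lies between the half-spaces $\{\ell_y\le b-2\kappa\}$ and $\{\ell_y\le b+2\kappa\}$. If $s$ is the supremum of $\ell_y$ on this set, convexity gives
\[
\{\ell_y<s\}\subset\{\Delta_yu\le b\}\subset\{\ell_y\le s\}.
\]
Let $\epsilon>0$. Since $n\ge2$, for all large $t$ the hyperplane $\{\ell_y=s+\epsilon\}$ contains a point $q$ with $\|q\|^2=t$. By Lemma~\ref{l4}, for large $t$,
\[
\phi(t+s+2\epsilon)>u(q+y)>u(q)+b>\phi(t-\epsilon)+b .
\]
As $\phi(t)-t$ is bounded, averaging the outer terms over $t\in[T,2T]$ and letting $T\to\infty$ gives $s+3\epsilon\ge b$. In the same way the hyperplane $\{\ell_y=s-\epsilon\}$ gives $\phi(t+s-2\epsilon)<\phi(t+\epsilon)+b$, and so $s-3\epsilon\le b$. Therefore $s=b$. We have proved that for all $p,q$ (the case $p=q$ is trivial),
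\begin{equation}\label{exact}
\begin{aligned}
\|p\|^2-\|q\|^2>b\quad&\Longrightarrow\quad u(p)-u(q)>b,\\
\|p\|^2-\|q\|^2<b\quad&\Longrightarrow\quad u(p)-u(q)\le b.
\end{aligned}
\end{equation}

If $\|p\|>\|q\|$, take $r$ with $\|q\|^2+a<\|r\|^2<\|p\|^2+a$. Then $u(q)+a<u(r)\le u(p)+a$. So $\phi$ is strictly increasing on $[0,\infty)$. Put $\psi(t)=\phi(t+)$. By (\ref{exact}), $\psi(t+b)=\psi(t)+b$ whenever $t\ge0$ and $t+b\ge0$. Extending $\psi$ to $\R$ by the rule $\psi(t-a)=\psi(t)-a$ gives (\ref{period}). For $t=\|x\|^2$ and $0<\epsilon<a$, (\ref{exact}) also gives
\[
\phi(t+a-\epsilon)\le u(x)+a<\phi(t+a+\epsilon),
\]
and (\ref{form}) follows as $\epsilon\downarrow0$.

For the converse, $\psi(t)-t$ is periodic and locally bounded, so $e^{-\psi(Q)}$ is integrable. By (\ref{period}) and strict monotonicity, $K_c(y)=\{x:Q(x)-Q(x+y)\le\log c\}$, which is a sublevel set of an affine function.
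\end{proof}

This leads to our main characterization.

\begin{theorem}\label{t2}
Let $n\ge2$, and let $c_1>1$ and $c_2>0$ be such that $\log c_2/\log c_1$ is irrational. For a density $f$ on $\R^n$ these three conditions are equivalent.
\begin{description}
\item{\rm(i)} $K_{c_1}(y)$ and $K_{c_2}(y)$ are convex for every $y$.
\item{\rm(ii)} $f$ is positive and $x\mapsto f(x+y)/f(x)$ is quasi-convex for every $y$.
\item{\rm(iii)} $f$ is a normal density.
\end{description}
More generally, let $C\subset(0,\infty)$. The normal densities are the only ones which satisfy $({\rm P}_c)$ for all $c\in C$ if and only if $C\not\subset(0,1]$ and there is no $d>0$ with $\log C\subset d\Z$.
\end{theorem}

\begin{proof}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate, and (i)$\Rightarrow$(iii) is a case of the last assertion, which we now prove.

If $C$ has the two stated properties, then Theorem~\ref{t1} applies and $\log C$ generates a dense subgroup of $\R$. The right-continuous function $\psi(t)-t$ then has a dense set of periods, so it is constant. By (\ref{form}), $f$ coincides with a normal density at every point.

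If $C\subset(0,1]$, take $f$ proportional to $(1+\|x\|^2)^{-n}$. Then
\[
K_c(y)=\{x:1+\|x\|^2-c^{1/n}(1+\|x+y\|^2)\le0\}
\]
is convex for every $c\le1$. If $\log C\subset d\Z$, apply the converse part of Theorem~\ref{t1} to the thresholds $e^{d\Z}$ with $\psi(t)=t+\frac{d}{4\pi}\sin(2\pi t/d)$. Neither density is normal.
\end{proof}

We turn to restricted sets of shifts. In the rest of this section $n\ge1$, $f$ is a positive density, and $S\subset\R^n\setminus\{0\}$ satisfies $S=-S$. The additive group generated by a set $E$ is denoted by $\langle E\rangle$. The last step of the next proof is the differencing argument familiar from the Darmois--Skitovich theorem (see \cite{klr73}).

\begin{lemma}\label{l5}
Suppose that $f(x+y)/f(x)$ is quasi-convex in $x$ for all $y\in S$. Then for each $y\in S$ there are a unit vector $\eta_y$ with $\eta_y^Ty\ne0$ and a nondecreasing $\phi_y:\R\to\R$ such that
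\begin{equation}\label{ridge}
\phi_y((\eta_y^Tx)-)\le\Delta_yu(x)\le\phi_y((\eta_y^Tx)+),\qquad x\in\R^n .
\end{equation}
If $y,z\in S$ are linearly independent, then $\Delta_z\Delta_yu$ is a.e.\ constant.
\end{lemma}

\begin{proof}
Let $F=\Delta_yu$. The ratios for $y$ and $-y$ are $e^{-F(x)}$ and $e^{F(x-y)}$, so $F$ and $-F$ are quasi-convex. Thus $\{F\le\lambda\}$ and $\{F>\lambda\}$ are complementary convex sets. When both are nonempty, they are the two sides of a hyperplane, up to points of the hyperplane itself. The sets $\{F>\lambda\}$ are nested, so these half-spaces have a common inner unit normal $\eta_y$ (for constant $F$ take any unit vector). Hence $\eta_y^Tx<\eta_y^Tx'$ implies $F(x)\le F(x')$, and (\ref{ridge}) holds with $\phi_y(t)=F(t\eta_y)$. In particular $F(x)=\phi_y(\eta_y^Tx)$ a.e.

Write $\eta=\eta_y$. The vectors $w$ for which $f(x+w)/f(x)$ is a.e.\ equal to $r_w(\eta^Tx)$, for some Borel function $r_w$, form a group $W$ containing $y$. Let $g$ be the density of $\eta^TX$ when $X$ has density $f$. For $w\in W$, integration over hyperplanes gives $g(t+\eta^Tw)=r_w(t)g(t)$ a.e., and therefore
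\[
\int|f(x+w)-f(x)|\,{\rm d}x=\int|r_w(t)-1|g(t)\,{\rm d}t=\int|g(t+\eta^Tw)-g(t)|\,{\rm d}t .
\]
The first integral tends to $2$ as $\|w\|\to\infty$, and the last tends to $0$ as $\eta^Tw\to0$. So $W$ contains no sequence with $\|w_k\|\to\infty$ and $\eta^Tw_k\to0$. Taking $w_k=ky$ shows that $\eta^Ty\ne0$.

Let $z\in S$ be linearly independent of $y$. If $\eta_z=\pm\eta$, then $W\supset\Z y+\Z z$, and Dirichlet's approximation theorem produces a sequence of the excluded kind. Hence $\eta_y,\eta_z$ are linearly independent. The function $\Delta_z\Delta_yu=\Delta_y\Delta_zu$ is a.e.\ a function of $\eta_y^Tx$ and also a.e.\ a function of $\eta_z^Tx$. By Fubini's theorem it is a.e.\ constant.
\end{proof}

\begin{lemma}\label{l6}
Let $v:\R\to\R$ be Borel, and suppose that both functions $\exp(\pm\Delta_{h_k}v)$ are convex along a sequence of positive numbers $h_k\to0$. If $\Delta_1v$ is continuous, then it is affine.
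\end{lemma}

\begin{proof}
The function $g_k=\Delta_{h_k}v$ is quasi-convex and quasi-concave, hence monotone. Put $m_k=\lfloor1/h_k\rfloor$ and
\[
F_k(t)=\Delta_{m_kh_k}v(t)=\sum_{j=0}^{m_k-1}g_k(t+jh_k).
\]
Translation is continuous for local convergence in measure. So, along a subsequence, $F_k\to\Delta_1v$ and $g_k\to0$ a.e. By monotonicity, $g_k\to0$ locally uniformly.

Fix $t$ and $d>0$. For $s\in[t,t+1]$ let $\alpha=g_k(s+d)-g_k(s)$ and $\beta=g_k(s)-g_k(s-d)$. For given $k$ these numbers are all nonnegative or all nonpositive, and they are bounded in absolute value by some $\epsilon_k\to0$. Convexity gives $e^\alpha+e^{-\beta}\ge2$ and $e^{-\alpha}+e^\beta\ge2$. Since $e^r\le1+r+r^2$ for $|r|\le1$, for large $k$ we get $|\alpha-\beta|\le\alpha^2+\beta^2\le\epsilon_k|\alpha+\beta|$. Summing over $s=t+jh_k$,
\[
|F_k(t+d)-2F_k(t)+F_k(t-d)|\le\epsilon_k|F_k(t+d)-F_k(t-d)| .
\]
Thus for each $d$ the second difference of $\Delta_1v$ with step $d$ vanishes a.e., and by continuity everywhere. So $\Delta_1v$ is affine.
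\end{proof}

\begin{theorem}\label{t3}
Let $n\ge1$ and $S=-S\subset\R^n\setminus\{0\}$, and let $L$ range over the lines through the origin.
\begin{description}
\item{\rm(a)} Quasi-convexity of $x\mapsto f(x+y)/f(x)$ for all $y\in S$ forces a positive density $f$ to be a.e.\ equal to a normal density if and only if $\langle S\setminus L\rangle$ is dense in $\R^n$ for every $L$.
\item{\rm(b)} Convexity of these functions forces the same conclusion if and only if $\langle S\rangle$ is dense and, for every $L$, either $\langle S\setminus L\rangle$ is dense or $S\cap L$ accumulates at the origin.
\end{description}
When $\langle S\rangle=\R^n$, the qualification ``a.e.'' may be omitted in both parts.
\end{theorem}

\begin{proof}
{\em Sufficiency.} We first show that $F=\Delta_yu$ is affine for each $y\in S$. By (\ref{ridge}) it is enough to show that $\phi_y$ is affine. Let $L$ be the line through $y$.

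Suppose that $\langle S\setminus L\rangle$ is dense. By (\ref{ridge}), $F$ is locally bounded, so $z\mapsto\Delta_zF$ is continuous into $L^1_{\rm loc}$. The vectors $z$ for which $\Delta_zF$ is a.e.\ constant therefore form a closed group. It contains $S\setminus L$ by Lemma~\ref{l5}, so it is $\R^n$. The constant is a continuous additive function of $z$, hence a linear function $\ell(z)$. Then $F-\ell$ agrees a.e.\ with each of its translates, so it is a.e.\ constant. Thus the monotone function $\phi_y$ agrees a.e., and hence everywhere, with an affine function.

In the remaining case the ratios are convex and $S\cap L$ accumulates at the origin. Then $F$ is continuous and $F(x)=\phi_y(\eta_y^Tx)$ for all $x$. Lemma~\ref{l6}, applied to $v(t)=u(ty)$, shows that $t\mapsto\phi_y(t\eta_y^Ty)$ is affine. Since $\eta_y^Ty\ne0$, so is $\phi_y$.

It follows that $\Delta_wu$ is affine for every $w$ in the dense group $\langle S\rangle$. Call its gradient $\alpha(w)$. Computing $\Delta_z\Delta_wu$ in two ways gives $\alpha(w)^Tz=\alpha(z)^Tw$ on $\langle S\rangle$. Choose a basis $y_1,\dots,y_n\in S$ and define a matrix $A$ by $Ay_i=\alpha(y_i)$. The last identity shows first that $A$ is symmetric and then that $\alpha(w)=Aw$ on $\langle S\rangle$. Hence
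\[
g(x)=u(x)-\tfrac12x^TAx-b^Tx
\]
has constant differences $\Delta_wg$ for $w\in\langle S\rangle$, and $b\in\R^n$ can be chosen so that they vanish for $w=y_1,\dots,y_n$. Then $g$ is a real Borel function on a torus. Its translates have the same distribution under the uniform measure, so all the constants are zero. Having a dense group of periods, $g$ is a.e.\ constant, and it is constant if $\langle S\rangle=\R^n$. Integrability of $f$ makes $A$ positive definite.

{\em Necessity.} A subgroup of $\R^n$ which is not dense is contained in $\{y:k^Ty\in2\pi\Z\}$ for some $k\ne0$. If this happens for $\langle S\rangle$, the density proportional to $\exp(-\|x\|^2-\cos(k^Tx))$ has log-affine ratios for all $y\in S$ and is not normal.

Suppose then that $\langle S\rangle$ is dense and $\langle S\setminus L\rangle$ is not, and take $k$ for the latter group. It is not orthogonal to $L$, since $\langle S\rangle$ is dense. Choose linear coordinates in which $L$ is the first axis and the functional $k^Tx$ is $x_1$. For $0<\epsilon<1$ let $f$ be proportional to $\exp(-\frac12\|x\|^2-\epsilon\cos x_1)$, which is not normal. For $y\in S\setminus L$ the ratio is log-affine. For $y=(h,0,\dots,0)^T$ it equals $e^{-F(x_1)}$, where
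\[
|F'|\ge(1-\epsilon)|h|,\qquad |F''|\le\epsilon|h| .
\]
It is monotone in $x_1$, hence quasi-convex, which settles (a). It is convex when $(1-\epsilon)^2|h|\ge\epsilon$. If $S\cap L$ does not accumulate at the origin, this holds on all of $S\cap L$ for small $\epsilon$, which settles (b).
\end{proof}

\begin{corollary}\label{c1}
Let $n\ge2$. For Lebesgue almost every $(y_1,\dots,y_{n+2})$, each positive density whose $2(n+2)$ ratios $f(x\pm y_i)/f(x)$ are quasi-convex is a.e.\ equal to a normal density. No choice of $n+1$ vectors has this property, even if the ratios are required to be convex.
\end{corollary}

\begin{proof}
For almost every choice, any $n$ of the vectors form a basis, and the coordinates of any other one in this basis, together with $1$, are linearly independent over $\mathbb{Q}$. A line through the origin then contains at most one $y_i$, and any $n+1$ of them generate a dense group by Kronecker's theorem. So Theorem~\ref{t3}(a) applies. With $n+1$ nonzero vectors, at most $n$ lie off the line through $y_1$. These generate a lattice or lie in a hyperplane, so the condition of Theorem~\ref{t3}(b) fails.
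\end{proof}

\section{Some discussion}
The remarks below compare these results with \cite{jk22} and examine the hypotheses that remain.

\begin{remark}{\rm
The assumption $n\ge2$ in Theorems~\ref{t1} and~\ref{t2} is necessary. On the line, every positive log-concave density has monotone likelihood ratios (see Proposition~2.3 of \cite{sw14}) and so satisfies $({\rm P}_c)$ for all $c$. The Laplace density in Remark~3 of \cite{jk22} is one instance.
}\end{remark}

\begin{remark}{\rm
For $n=1$, Theorem~\ref{t3}(b) says that convexity for $y\in S$ characterizes normality exactly when $S$ accumulates at the origin. This locates the boundary between Remarks~2 and~4 of \cite{jk22}, without any smoothness assumption. For $n\ge2$ small shifts are not needed. By Theorem~\ref{t3}(a), it is enough to have quasi-convexity for all $y$ outside some ball, or for all $y$ on one sphere centered at the origin.
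}\end{remark}

\begin{remark}{\rm
A single threshold $c>1$ does not force normality, but it gives a bound which is free of the dimension. In Theorem~\ref{t1} the oscillation of $\psi(t)-t$ is at most $\log c$, because $\psi$ is increasing and satisfies (\ref{period}). Let $\varphi$ be the $N(\mu,\Sigma)$ density. Then $\sup(f/\varphi)\le c\inf(f/\varphi)$, and since both functions integrate to $1$,
\[
c^{-1}\varphi(x)\le f(x)\le c\,\varphi(x),\qquad x\in\R^n .
\]
}\end{remark}

\begin{remark}{\rm
The threshold $c=1$ is related to a classical fact of convex geometry. If $f$ is a strictly decreasing function of a norm, then $K_1(y)$ consists of the points at least as close to $0$ as to $-y$. Euclidean norms are characterized by the flatness of their bisectors; see the survey \cite{ms04}. Such a condition carries no information on the radial profile of $f$. By Theorem~\ref{t1}, a threshold $c>1$ yields both elliptical symmetry and Gaussian tails, with no prior assumption on the level sets of $f$.
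}\end{remark}

\begin{remark}{\rm
Theorem~\ref{t3} fails without the symmetry of $S$. For the product of Gumbel densities $f(x)=\prod_i\exp(-x_i-e^{-x_i})$,
\[
\log\frac{f(x+y)}{f(x)}=\sum_i\left((1-e^{-y_i})e^{-x_i}-y_i\right)
\]
is convex in $x$ for every $y\in(0,\infty)^n$. Also, ``a.e.'' cannot be omitted when $S$ is countable, since doubling a normal density on $\langle S\rangle$ changes none of the ratios with $y\in S$.
}\end{remark}

\begin{remark}{\rm
One cannot use only the thresholds $2$ and $3$ and, at the same time, only the shifts of Corollary~\ref{c1}. Indeed, let $S$ be bounded and $\inf C>1$. For small $\epsilon>0$, the density proportional to $e^{-\epsilon\|x\|}$ has $K_c(y)=\R^n$ for all $c\in C$ and $y\in S$.
}\end{remark}

\end{document}
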